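# Least Squares Is the Only $\ell_p$ Regression That Parallelizes, Unless All of P Does

Claude

*Autonomous unpublished manuscript*

## Abstract

Least-squares regression can be solved in polylogarithmic parallel time. For the other $\ell_p$ losses, the best known algorithms call a least-squares solver polynomially many times in sequence. In this work, we show that polylogarithmic time is out of reach for every $p\neq2$, under a standard complexity assumption. We first give a reduction from circuit evaluation to regression with an arbitrary even convex loss. Its gap is determined by how far the loss is from a square. We deduce that, for each rational $p\ge1$ other than $2$, $\ell_p$ regression can be approximated in polylogarithmic parallel time if and only if every polynomial-time problem can be solved in polylogarithmic space. This holds for factor $2$ and for factors as large as $2^{(\log n)^{1-\delta}}$. We then consider losses with condition number $\kappa$, for which accelerated gradient descent takes $\tilde O(\sqrt\kappa\log(1/\varepsilon))$ steps. No parallel algorithm with quasi-polynomial work improves this bound polynomially, unless all Boolean circuits admit a polynomial speed-up. The results cover algorithms that read the whole data set.

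## 1 Introduction

The time needed to train a model on parallel hardware is limited by the number of steps that must be performed one after another. For least squares this number is very small, since linear systems can be solved by circuits of polylogarithmic depth (Csanky, 1976; Borodin et al., 1982). Whether other convex learning problems share this property is a long-standing question. Long and Servedio (2013) studied it for large-margin classification. We study it for $\ell_p$ regression, the problem of minimizing $\|Ax-b\|_p$ for a matrix $A\in\mathbb Q^{n\times d}$.

The known algorithms solve a sequence of weighted least-squares problems. Bubeck et al. (2018) need $\tilde O(n^{|1/2-1/p|})$ of them. For $p>2$, Adil et al. (2019) lowered the count to $\tilde O(n^{(p-2)/(3p-2)})$, and Jambulapati et al. (2022) replaced $n$ by $d$ in this bound (see also Carmon et al., 2020). Much more is possible when the matrix comes from an undirected graph: the corresponding $\ell_1$ and $\ell_\infty$ flow problems can be approximated in polylogarithmic depth (Li, 2020; Agarwal et al., 2024). One could hope for the same with general matrices, at least when $p$ is close to $2$.

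Existing lower bounds do not exclude this. Oracle bounds for parallel convex optimization (Nemirovski, 1994; Diakonikolas and Guzmán, 2019) hide the objective from the algorithm, so they do not cover methods that factorize the data matrix. Linear programming is P-complete, even to approximate (Dobkin et al., 1979; Serna, 1991). However, a good approximation of a residual norm need not give a feasible point of a linear program. To our knowledge, no hardness of approximation in parallel was known for any $1<p<\infty$. Our contributions are as follows:

- We reduce circuit evaluation to regression with any even convex loss $\varphi$. If $\varphi(u)/u^2$ varies by a factor $\rho$, a circuit with $G$ gates yields a gap of $\rho/G^2$, up to logarithmic factors (Theorem 1).
- We show that, for every rational $p\ge 1$ other than $2$, $\ell_p$ regression can be approximated in polylogarithmic depth if and only if all of P has polylogarithmic depth (Theorem 2). Huber and logistic regression are hard for the same reason (Section 4.2).
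- We show that the bound $\sqrt\kappa\log(1/\varepsilon)$ of accelerated gradient descent is optimal in both parameters, up to subpolynomial factors, unless general circuits can be sped up polynomially (Theorem 3).

## 2 Background

We first fix the regression problem, the model of computation, and the algorithm against which our bounds will be compared.

### 2.1 Regression With a Convex Loss

A *loss* is an even convex function $\varphi:\mathbb R\to[0,\infty)$ with $\varphi(0)=0$. Given rational data $(a_i,b_i)$ and weights $w_i>0$, the goal is to minimize

$$\mathcal L(x)=\sum_i w_i\,\varphi(\langle a_i,x\rangle-b_i).$$

We write $\mathrm{opt}=\inf\mathcal L$. A point $x$ is an *$\alpha$-approximation* if $\mathcal L(x)\le\alpha\cdot\mathrm{opt}$. For $\ell_p$ regression we measure the factor on the norm $\mathcal L^{1/p}$. An instance is *unweighted* if all $w_i=1$. We let $n$ be the larger of the numbers of rows and columns, and $N$ the length of the input in bits.

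Convexity gives, for every $h>0$,

$$\varphi(u)\le\frac{\varphi(h)}h\,|u|\quad\text{if }|u|\le h,\qquad\qquad \varphi(u)\ge\frac{\varphi(h)}h\,(|u|-h)\quad\text{for all }u.\tag{1}$$

For $0<h<H$ with $\varphi(h)>0$, the *distortion* $\rho(h,H)$ is the larger of $\varphi(h)/h^2$ and $\varphi(H)/H^2$ divided by the smaller. For $\varphi(u)=|u|^p$ it equals $(H/h)^{|p-2|}$.

### 2.2 Parallel Time

A parallel algorithm is a family of Boolean circuits of bounded fan-in, constructible in polylogarithmic space. Its *depth* is its running time and its size is its *work*. We call it *fast* if its depth is $\mathrm{polylog}\,N$. Fast algorithms compute exactly what can be computed in polylogarithmic space, a class denoted polyL (Borodin, 1977).

In the *circuit value problem*, the input is a list of $G$ gates. Each gate is a constant or the NAND of two earlier gates, and we want the value of a designated output gate. This problem is P-complete (Ladner, 1975). We use two hypotheses about it.

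- **Weak sequentiality.** The circuit value problem has no fast algorithm. Equivalently, $\mathrm P\not\subseteq\mathrm{polyL}$. By padding, this follows from $\mathrm{PSPACE}\ne\mathrm{EXP}$.
- **Strong sequentiality.** For no $\delta>0$ can the circuit value problem be solved with depth $O(G^{1-\delta})$ and work $2^{\mathrm{polylog}\,G}$.

For comparison, the classical depth reduction for general circuits saves a logarithmic factor (Paterson and Valiant, 1976). Our reductions are deterministic, so they also apply to randomized algorithms under the randomized forms of these hypotheses.

### 2.3 Accelerated Gradient Descent

A differentiable loss is *$\kappa$-conditioned* if it is $1$-strongly convex and $\varphi'$ is $\kappa$-Lipschitz. Equip the affine space of residuals $r=Ax-b$ with the norm $\|r\|^2=\sum_iw_ir_i^2$. On this space the objective is $1$-strongly convex and $\kappa$-smooth.

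The least-squares residual $r_0$ and the optimal residual $r_*$ satisfy $\|r_0-r_*\|^2\le\|r_*\|^2\le2\,\mathrm{opt}$. By Theorem 2.2.2 of Nesterov (2004), $k$ accelerated steps from $r_0$ therefore give the approximation factor

$$1+\min\left\{\frac{8\kappa}{k^2},\ 2\kappa\,e^{-k/\sqrt\kappa}\right\}.\tag{2}$$

The projection onto the space of residuals is a least-squares computation. Hence each step is fast whenever $\varphi'$ can be evaluated fast.

## 3 Encoding a Circuit in a Regression Problem

### 3.1 Construction

We never write down the memory of the circuit. We follow a short linear sketch of it through a sequence of $T$ elementary changes. Each sketch depends on a tuple of seeds. The regression has one variable for every step, every tuple of seeds and every possible value of the sketch. The intended solution is the indicator of the correct values.

The main elementary change is a *fold*, which compresses the sketch with one of $K$ seeds. A wrong value collides with the correct value for at most one seed. The intended solution therefore has residuals of size $1/K$. If each seed produces about $K$ collisions, there are about $K^2$ such residuals. A solution that claims the wrong output must instead have residuals of average size $1/T$ at the correct values. Up to a factor $T^2$, the square loss charges the same for these two patterns. A loss with large distortion charges very different amounts.

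**Why must the folds be balanced?** Suppose that each seed produced $K^{1+c}$ collisions. The $p$-th powers of the intended residuals would then sum to $K^{2+c-p}$, which is small only for $p>2+c$. To reach every $p\ne2$, we arrange the sketch as a matrix, remove one row or one column at a time, and always shorten the longer side.

**Origin of the techniques.** Following a computation through a short random fingerprint comes from interactive proofs with small-space verifiers (Fortnow and Lund, 1993; Goldwasser et al., 2008). The closest earlier reduction is that of Kalai et al. (2016), who encode polynomial-time computations in linear programs of quasi-polynomial size. Linear equations on tables of labels appear in Arora et al. (1997). The rarity of collisions is the smoothness property of Khot (2002), which Guruswami et al. (2012) used to prove NP-hardness of nonconvex $\ell_p$ problems. We also use tree hashing with one key per level (Wegman and Carter, 1981) and reversible simulation (Bennett, 1973). The new ingredient is the sequence of balanced folds, which gives access to any gate and can be traversed in both directions.

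### 3.2 Any Large Distortion of the Square Loss Evaluates Circuits

We now state the main result, whose proof is in Appendix A. Logarithms are in base $2$ unless written $\ln$.

**Theorem 1 (Distortion gap).** *There is an absolute constant $C$ with the following property. Let $\varphi$ be a loss, and let $0<h<H$ be rationals with $\varphi(h)>0$. Consider a circuit with $G\ge2$ gates, and a power of two $q$ with $2\le q\le GH/h$. Put*

$$\lambda=\log\frac{GH}h,\qquad\Gamma=\frac{\rho(h,H)}{C\,q^2G^2\lambda^4},$$

*and suppose that $\Gamma\ge1$. Then there are an unweighted instance with $\log n=O(\lambda^2\log G/\log q)$ and a number $\theta>0$ such that*

$$\text{the output is }1\ \Longrightarrow\ \mathrm{opt}\le\theta,\qquad\qquad\text{the output is }0\ \Longrightarrow\ \mathrm{opt}\ge\Gamma\theta.$$

*The number $\theta$ is a rational multiple of $\varphi(h)$ or of $\varphi(H)$. Given which of $\varphi(h)/h^2$ and $\varphi(H)/H^2$ is larger, the multiplier and the instance can be computed in space polynomial in $\lambda$ and in the bit lengths of $h$ and $H$.*

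## 4 Consequences

We apply Theorem 1 to $\ell_p$ regression (Section 4.1), to two losses with linear growth (Section 4.2), and to $\kappa$-conditioned losses (Section 4.3).

### 4.1 $\ell_p$ Regression

**Theorem 2 (Dichotomy).** *Fix a rational $p\ge1$ with $p\ne2$, and fix $\delta\in(0,1)$. The following statements are equivalent.*

1. *$\mathrm P\subseteq\mathrm{polyL}$.*
2. *$\ell_p$ regression has a fast $2$-approximation algorithm.*
3. *$\ell_p$ regression has a fast $2^{(\log n)^{1-\delta}}$-approximation algorithm.*

*Under strong sequentiality, every $2$-approximation algorithm with quasi-polynomial work has depth $2^{\Omega(\sqrt{\log N})}$ for infinitely many $N$.*

The proof is in Appendix B. At $p=2$ the problem has a fast exact algorithm, so the complexity changes as soon as $p$ moves away from $2$.

### 4.2 Huber and Logistic Regression

The Huber loss and the loss $2\ln\cosh(u/2)$ both satisfy $\rho(1,H)\ge H/5$. The hardness proof for $p=1$ therefore applies to them unchanged. Moreover,

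$$\ln(1+e^{u})+\ln(1+e^{-u})=2\ln2+2\ln\cosh(u/2).$$

Presenting each row once with each label thus gives an instance of logistic regression with offsets, whose objective differs from $\mathcal L$ by a known constant. In the reduction, $(\Gamma-1)\theta$ tends to infinity. Under weak sequentiality, no fast algorithm therefore minimizes the mean logistic loss to additive error $1/n$.

### 4.3 Effect of Conditioning and Accuracy

For an integer $\kappa\ge2$, consider the $\kappa$-conditioned loss

$$\varphi_\kappa(u)=\tfrac12u^2+\tfrac{\kappa-1}2\,(|u|-1)_+^2.$$

Its distortion is $\rho(1,2)=(\kappa+3)/4$. With $q=2$, Theorem 1 gives a gap $\Omega(\kappa/(G^2\log^4G))$ on instances with $\log n=O(\log^3G)$.

Take $k=\lceil C'G\log^2G\rceil$ for a large constant $C'$, and any $\kappa$ between $k^2$ and $2^{\mathrm{polylog}\,G}$. The gap then exceeds $1+8\kappa/k^2$. Under strong sequentiality, no algorithm with quasi-polynomial work attains this factor in depth $k^{1-\delta}\,\mathrm{polylog}\,N$. This matches the first term of Eq. (2). The next result, proved in Appendix C, matches the second term.

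**Theorem 3 (Optimality of acceleration).** *Given a circuit with $G$ gates and an integer $2\le\kappa\le G^2$, one can compute in space $\mathrm{polylog}\,G$ a weighted instance with loss $\varphi_\kappa$, and a number $\varepsilon>0$, such that*

$$\sqrt\kappa\,\log(1/\varepsilon)\le G\cdot\mathrm{polylog}\,G$$

*and a designated coordinate of every $(1+\varepsilon)$-approximation is within $1/3$ of the output of the circuit.*

*Consequently, under strong sequentiality and for every $\delta>0$, no algorithm with quasi-polynomial work finds $(1+\varepsilon)$-approximations in depth $(\sqrt\kappa\log(1/\varepsilon))^{1-\delta}\,\mathrm{polylog}\,N$.*

Since $\kappa$ ranges freely from $2$ to $G^2$, the bound holds for every polynomial relation between $\kappa$ and $\log(1/\varepsilon)$.

## 5 Discussion

Our results separate two kinds of ill-conditioning. Ill-conditioning of the data matrix costs almost no parallel time, because linear algebra removes it. Ill-conditioning of the loss can encode a sequential computation. Under the stated hypotheses, it is not removed by second-order steps, by reweighting, or by any other use of the data.

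Theorem 1 and the reduction in Theorem 3 are unconditional, while the lower bounds on depth are conditional. Some hypothesis is unavoidable, and Theorem 2 identifies exactly the one needed to exclude fast algorithms.

Our instances have quasi-polynomial size, which leaves two questions open. We do not exclude algorithms with polylogarithmic depth and polynomial work from the weaker assumption $\mathrm P\ne\mathrm{NC}$. We also do not determine whether $\ell_p$ regression needs depth $n^{\Omega(1)}$.

# Appendix

## A Proof of Theorem 1 – From Circuits to Regression Through Balanced Folds

We first build the sequence of sketches (Proposition 4). We then turn it into a regression problem in two ways, according to the direction of the distortion (Lemmas 6 and 7). All expectations are uniform averages over finite sets.

### A.1 Chains of Sketches

A *chain* has layers $0,\dots,T$. Layer $t$ has a set of vertices $V_t$ and a set of labels $\Sigma_t$. Each vertex $u$ has a *true label* $\tau(u)$. Vertices of different layers are regarded as distinct. Some labels of layer $T$ are declared *accepting*.

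Step $t$ joins layers $t-1$ and $t$. One of these two layers is called *fine*, with vertex set $F_t$. The other is called *coarse*, with vertex set $F_t\times S_t$ for a set of seeds $S_t$. Either layer may come first. For each $(u,s)\in F_t\times S_t$, a map $\pi_{u,s}$ sends fine labels to coarse labels. The set of *collisions* is

$$\mathcal C(u,s)=\{\sigma\ne\tau(u):\ \pi_{u,s}(\sigma)=\tau(u,s)\}.$$

**Proposition 4 (Balanced chain).** *Let $q\ge2$ be a power of two, let $B\ge2$ and $G\ge2$ be integers, and put $m=\lceil\log G\rceil$. Every circuit with at most $G$ gates has a chain of length $T=13BmG$ with the following properties.*

1. *$\pi_{u,s}(\tau(u))=\tau(u,s)$ for all $u$ and $s$.*
2. *For fixed $u$, the sets $\mathcal C(u,s)$ are pairwise disjoint, and each has at most $q^B-1$ elements. In each step, either all these sets are empty or $|S_t|\ge q^{B-1}$.*
3. *If the output is $1$, all true labels of layer $T$ are accepting. If it is $0$, none is.*
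4. *$|V_t|$ divides $q^{2B^2m}$, and $|\Sigma_t|\le q^{2B^2}$.*
5. *The layers, maps and accepting labels do not depend on the values of the constant gates. They, and the true labels of layer $0$, can be computed in space polynomial in $Bm\log q$.*

*Proof of Proposition 4.* All matrices are over the field $\mathbb F$ with $q$ elements.

**Memory.** The memory is a matrix $X\in\mathbb F^{B\times B2^m}$, in which column $j$ belongs to gate $j$. For a column $y$, let $\mathrm{val}(y)=0$ if $y_1=y_2=1$, and $\mathrm{val}(y)=1$ otherwise. Initially, each constant-$0$ gate has column $e_1+e_2$, and all other columns are zero.

An *instruction* $(j,j',i)$, with $j\ne j'$ and $i\in\{1,2\}$, performs

$$X\leftarrow X+\mathrm{val}(Xe_j)\,e_ie_{j'}^\top.\tag{3}$$

We process the NAND gates in order. For a gate $j'$ with inputs $j_1$ and $j_2$, we execute $(j_1,j',1)$ and $(j_2,j',2)$. By induction, $\mathrm{val}$ of each processed column equals the value of its gate. There are at most $2G-2$ instructions.

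**Folds.** A *row fold* maps $M\in\mathbb F^{(r+1)\times B}$ to $P_sM$, where

$$P_s=\begin{pmatrix}I_r&s\end{pmatrix},\qquad s\in\mathbb F^r.$$

A *column fold* maps $M\in\mathbb F^{B\times(r+1)}$ to $MQ_s$, where

$$Q_s=\begin{pmatrix}I_r\\ s^\top\end{pmatrix},\qquad s\in\mathbb F^r\text{ with first entry }0.$$

We only use $B\le r\le 2B-1$, so every fold has at least $q^{B-1}$ seeds.

Write $k_s=(-s^\top,1)^\top$. The kernel of a row fold is $\{k_sy^\top:y\in\mathbb F^B\}$, and that of a column fold is $\{yk_s^\top:y\in\mathbb F^B\}$. Each kernel has $q^B$ elements, and any nonzero element determines $s$. A step given by a fold therefore satisfies property 2 as soon as it satisfies property 1.

We also use *bijective steps*, in which $|S_t|=1$ and $\pi_{u,s}$ is a bijection. These have no collisions.

A *row key* is a tuple of $B$ row seeds $s_r\in\mathbb F^r$, for $r=B,\dots,2B-1$. It defines $U=P_{s_B}\cdots P_{s_{2B-1}}\in\mathbb F^{B\times2B}$. A *column key* is the analogous tuple of column seeds. It defines $D=Q_{s_{2B-1}}\cdots Q_{s_B}\in\mathbb F^{2B\times B}$, which satisfies $De_1=e_1$. Each key consists of fewer than $2B^2$ field elements.

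**The digest.** Given row keys $U_1,\dots,U_m$, set $Y_m=X$. For $l=m,\dots,1$, split $Y_l$ into its left and right halves $Y_l^0$ and $Y_l^1$, and set

$$Y_{l-1}=U_l\begin{pmatrix}Y_l^0\\Y_l^1\end{pmatrix}.$$

Thus $Y_l\in\mathbb F^{B\times B2^l}$ depends only on $X$ and $U_{l+1},\dots,U_m$. The *digest layer* of $X$ has the tuples of $m$ row keys as vertices, and $Y_0\in\mathbb F^{B\times B}$ as true label.

**Opening a column.** Fix a column index $j$, and write

$$j=1+c_0+B\sum_{l=1}^mc_l2^{l-1},\qquad 0\le c_0<B,\quad c_1,\dots,c_m\in\{0,1\}.$$

Let $Z_0$ be the $B\times B$ permutation matrix that exchanges coordinates $1$ and $1+c_0$. Let $\Pi$ be the $2B\times2B$ permutation matrix that exchanges the two halves. Given column keys $D_1,\dots,D_m$, define

$$Z_l=\begin{pmatrix}Z_{l-1}&0\\0&Z_{l-1}\end{pmatrix}\Pi^{c_l}D_l\ \in\ \mathbb F^{B2^l\times B}.$$

By induction, $Z_le_1$ is the unit vector with index $1+c_0+B\sum_{i=1}^lc_i2^{i-1}$. In particular $Z_me_1=e_j$.

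Put $M_l=Y_lZ_l\in\mathbb F^{B\times B}$. This matrix depends on the keys $D_1,\dots,D_l,U_{l+1},\dots,U_m$. The definitions give

$$M_{l-1}=U_l\begin{pmatrix}Y_l^0Z_{l-1}\\Y_l^1Z_{l-1}\end{pmatrix},\qquad M_l=\begin{pmatrix}Y_l^0Z_{l-1}&Y_l^1Z_{l-1}\end{pmatrix}\Pi^{c_l}D_l.\tag{4}$$

The two blocks in Eq. (4) depend on neither $U_l$ nor $D_l$. We can therefore pass from the layer with true label $M_{l-1}$ to the layer with true label $M_l$ as follows.

- Undo the $B$ row folds of $U_l$, starting with $P_{s_B}$. Each step goes from a coarse layer to a fine layer and deletes one seed from the vertex.
- Rearrange the two blocks side by side, in the order prescribed by $c_l$. This is a bijective step.
- Apply the $B$ column folds of $D_l$, starting with $Q_{s_{2B-1}}$. Each step goes from a fine layer to a coarse layer and adds one seed to the vertex.

In every layer, the vertices are all tuples of the seeds currently present. The labels are all matrices of the current shape. The true label is the corresponding partial product in Eq. (4), so property 1 holds.

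The *opening* of column $j$ starts at the digest layer, takes the bijective step $Y_0\mapsto Y_0Z_0$, and performs this passage for $l=1,\dots,m$. It has $1+m(2B+1)\le3Bm$ steps. Its last layer has the tuples of $m$ column keys as vertices. The true label there is $XZ_m$, whose first column is column $j$ of $X$. Only the true labels depend on $X$.

**Executing an instruction.** To execute $(j,j',i)$, open column $j$ and apply the map

$$M\mapsto M+\mathrm{val}(Me_1)\,e_i\,e_{j'}^\top Z_m.$$

Since $e_{j'}^\top Z_me_1=e_{j'}^\top e_j=0$, this map preserves the first column of $M$. It is therefore a bijection, inverted by subtracting the same term. It sends $XZ_m$ to $X'Z_m$, where $X'$ is the memory after Eq. (3). We then append the opening of column $j$ for $X'$, in reverse order. This ends at the digest layer of $X'$.

**The whole chain.** Start at the digest layer of the initial memory, execute all instructions, and open the column of the output gate. Declare $M$ accepting if $\mathrm{val}(Me_1)=1$. This gives property 3.

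The number of steps is at most $(4G-3)\cdot3Bm+2G\le13BmG$, and we pad with identity steps. A vertex never contains more than $m$ keys, complete or partial, which gives property 4.

The values of the constant gates enter only through the initial memory. Any $B\times B$ block of $Z_m$, and the digest of the initial memory, can be computed by a recursion of depth $m$ that stores $O(B^2)$ field elements per level. This gives property 5. ∎

A *table* $z$ assigns a real number $z(u,\sigma)$ to each vertex and label of each layer. The *true table* is $z^*(u,\sigma)=\mathbf 1[\sigma=\tau(u)]$. A table is *admissible* if it equals $z^*$ on layer $0$ and vanishes on the non-accepting labels of layer $T$. The remaining entries will be the regression variables. We put

$$\mu_t(z)=\mathbb E_{u\in V_t}\,z(u,\tau(u)).$$

**Corollary 5.** *For every table and every step $t$,*

$$|\mu_t-\mu_{t-1}|=\Big|\,\mathbb E_{u\in F_t}\mathbb E_{s\in S_t}\big[z(u,\tau(u))-z((u,s),\tau(u,s))\big]\Big|.\tag{5}$$

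*If the output is $1$, then $z^*$ is admissible. If the output is $0$, every admissible table satisfies $\sum_t|\mu_t-\mu_{t-1}|\ge1$.*

*Proof of Corollary 5.* Eq. (5) holds because the coarse layer is $F_t\times S_t$. The other claims follow from property 3. In particular, when the output is $0$, an admissible table has $\mu_0=1$ and $\mu_T=0$. ∎

### A.2 Losses That Grow Faster Than a Square

For $u\in F_t$ and a fine label $\sigma$, define the residual

$$r_t(u,\sigma)=z(u,\sigma)-\mathbb E_{s\in S_t}\,z\big((u,s),\pi_{u,s}(\sigma)\big).$$

For $\Lambda>0$, put

$$\mathcal L^+_\Lambda(z)=\sum_{t=1}^T\mathbb E_{u\in F_t}\sum_\sigma\varphi\big(\Lambda\,r_t(u,\sigma)\big).$$

**Lemma 6.** *Every table satisfies*

$$\mathcal L^+_\Lambda(z)\ge T\,\varphi\Big(\frac\Lambda T\sum_t|\mu_t-\mu_{t-1}|\Big).$$

*For the true table, a step without collisions contributes $0$. Any other step contributes at most $|S_t|\,q^B\,\varphi(\Lambda/|S_t|)$.*

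*Proof of Lemma 6.* For the lower bound, keep only the terms with $\sigma=\tau(u)$. By property 1, Eq. (5) and Jensen's inequality, step $t$ contributes at least $\varphi(\Lambda|\mu_t-\mu_{t-1}|)$. A second application of Jensen's inequality, over $t$, gives the claim.

For $z^*$, property 1 gives $r_t(u,\tau(u))=0$. For $\sigma\ne\tau(u)$, the residual is $-\Pr_s[\sigma\in\mathcal C(u,s)]$. By property 2, this equals $-1/|S_t|$ for at most $|S_t|q^B$ labels and is $0$ for the others. ∎

### A.3 Losses That Grow More Slowly Than a Square

Put $K=q^{B-1}$. For $(u,s)\in F_t\times S_t$ and a coarse label $\sigma'$, define

$$f_t(u,s,\sigma')=z\big((u,s),\sigma'\big)-\sum_{\sigma:\ \pi_{u,s}(\sigma)=\sigma'}z(u,\sigma).$$

The second objective is

$$\mathcal L^-(z)=\sum_{t=1}^T\mathbb E_{u\in F_t}\Big[\sum_\sigma\varphi\big(Hz(u,\sigma)\big)+\mathbb E_{s\in S_t}\sum_{\sigma'}\varphi\big(KHf_t(u,s,\sigma')\big)\Big].$$

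**Lemma 7.** *We have $\mathcal L^-(z^*)=T\varphi(H)$. Every table satisfies*

$$\mathcal L^-(z)\ge\frac{K\varphi(h)}h\Big(H\sum_t|\mu_t-\mu_{t-1}|-Tq^Bh\Big).$$

*Proof of Lemma 7.* By property 1, every $f_t$ vanishes on $z^*$. This gives the first claim.

For the second claim, put $c=\varphi(h)/h$, and fix $t$ and $u\in F_t$. By property 1,

$$z((u,s),\tau(u,s))-z(u,\tau(u))=f_t(u,s,\tau(u,s))+\sum_{\sigma\in\mathcal C(u,s)}z(u,\sigma).\tag{6}$$

The collision sets are disjoint, and either they are all empty or $|S_t|\ge K$. Together with Eq. (1), this gives

$$\sum_\sigma\varphi(Hz(u,\sigma))\ge K\,\mathbb E_s\sum_{\sigma\in\mathcal C(u,s)}\varphi(Hz(u,\sigma))\ge cK\,\mathbb E_s\Big[H\sum_{\sigma\in\mathcal C(u,s)}|z(u,\sigma)|-(q^B-1)h\Big].$$

Since $K\ge1$, Eq. (1) also gives $\varphi(KHf)\ge cK(H|f|-h)$ for every real $f$. Apply this to $f=f_t(u,s,\tau(u,s))$, add the two bounds, and average. By Eqs. (5) and (6), step $t$ contributes at least $cK(H|\mu_t-\mu_{t-1}|-q^Bh)$. Summing over $t$ finishes the proof. ∎

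### A.4 Choice of the Parameters

Theorem 1 asks for a gap of $\rho/(Cq^2G^2\lambda^4)$, where $\rho=\rho(h,H)$. It remains to choose $B$, which determines $T=13BmG$.

*Proof of Theorem 1.* In both cases below we minimize over admissible tables.

**Case $\varphi(H)/H^2\ge\varphi(h)/h^2$.** Let $B\ge2$ be the least integer such that

$$q^{B-1}\ge13BmG\,H/h.$$

With $R=13mGH/h$, the even integer $B'=2\lceil\log R/\log q\rceil+2$ satisfies this inequality, because $q^{B'/2}\ge B'$ and $q^{B'/2-1}\ge R$. Hence $B\log q=O(\lambda)$. We also have $q^{B-2}\le TH/h$. This is trivial for $B=2$ and follows from minimality otherwise.

Use the objective $\mathcal L^+_\Lambda$ with $\Lambda=TH$. In a step with collisions, $\Lambda/|S_t|\le h$. If the output is $1$, Corollary 5, Lemma 6 and Eq. (1) give

$$\mathrm{opt}\le T\,q^B\,\frac{TH}h\,\varphi(h)\le q^2T^3\frac{H^2}{h^2}\,\varphi(h)=:\theta_0.$$

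If the output is $0$, Corollary 5 and Lemma 6 give

$$\mathrm{opt}\ge T\varphi(H)=\frac{\rho}{q^2T^2}\,\theta_0.$$

**Case $\varphi(H)/H^2<\varphi(h)/h^2$.** By Eq. (1), $\varphi(h)/h\le\varphi(H)/H$, so $\rho\le H/h$. If $C$ is large enough, the assumption $\Gamma\ge1$ therefore implies $H/h\ge52mGq^2$. Consequently the largest integer $B$ such that

$$13BmG\,q^B\le\frac H{2h}$$

is at least $2$. It satisfies $B\log q\le\lambda$. Maximality gives $2Tq^{B+1}>H/(2h)$, that is, $K>H/(4q^2Th)$.

Use the objective $\mathcal L^-$. If the output is $1$, Corollary 5 and Lemma 7 give $\mathrm{opt}\le T\varphi(H)=:\theta_0$. If the output is $0$, they give

$$\mathrm{opt}\ge\frac{K\varphi(h)}h\cdot\frac H2\ge\frac{H^2\varphi(h)}{8q^2Th^2}=\frac\rho{8q^2T^2}\,\theta_0.$$

**Conclusion.** In both cases $T=O(G\lambda^2)$, so the gap is at least $\Gamma$ when $C$ is large enough.

Both objectives are weighted sums of $\varphi$ applied to affine forms in the free entries of the table. Each weight is the reciprocal of the number of vertices in a layer. By property 4, multiplying by $q^{2B^2m}$ makes all weights integers. We repeat each row accordingly and set $\theta=q^{2B^2m}\theta_0$.

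The resulting unweighted instance has $n\le2Tq^{2B^2(m+1)}$, so $\log n=O(\lambda^2\log G/\log q)$. The space bound follows from property 5. ∎

## B Proof of Theorem 2 – The Case of $\ell_p$ Regression

*Proof of Theorem 2.* A $2$-approximation can be found in polynomial time, by the ellipsoid method or by the algorithms cited in Section 1. If $\mathrm P\subseteq\mathrm{polyL}$, each bit of this output can be computed in polylogarithmic space. Hence statement 1 implies statement 2, which clearly implies statement 3.

Assume statement 3, and consider a circuit with $G$ gates, where $G$ is large. Put $\gamma=\min\{1,|p-2|\}$, and fix an integer $a\ge\max\{2,1/\delta\}$. Apply Theorem 1 to $\varphi(u)=|u|^p$ with

$$k=\lceil\log G\rceil^a,\qquad h=1,\qquad H=2^k,\qquad q=2^{\lfloor\gamma k/4\rfloor}.$$

Then $\lambda=O(k)$ and $\rho\ge2^{\gamma k}$, so

$$\Gamma\ge\frac{2^{\gamma k/2}}{CG^2\lambda^4}\ge2^{\gamma k/3},\qquad\log n=O(k\log G)=O(k^{1+1/a}).$$

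The optimal norms in the two cases differ by a factor $\Gamma^{1/p}=2^{\Omega(k)}$. On the other hand, $(\log n)^{1-\delta}=o(k)$, because $(1+1/a)(1-\delta)<1$. We can therefore decide the output of the circuit by running the algorithm, estimating the objective of its answer within a factor $2$, and comparing with $\sqrt\Gamma\,\theta$.

The entries of the instance have $O(k)$ bits, so $\log N=O(k\log G)$. The whole procedure has depth $\mathrm{polylog}\,G$. Since the circuit value problem is P-complete, statement 1 follows.

For the last claim, take instead $k=\lceil(20/\gamma)\log G\rceil$. The bound $\Gamma\ge2^{\gamma k/3}$ still holds for large $G$, and now $\log N=O(\log^2G)$. For a small enough constant $c>0$, an algorithm of depth $2^{c\sqrt{\log N}}$ and quasi-polynomial work would evaluate circuits with depth $O(\sqrt G)$ and quasi-polynomial work. This contradicts strong sequentiality. ∎

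## C Proof of Theorem 3 – Trading Conditioning for Accuracy

Throughout this appendix, $\varphi=\varphi_\kappa$. One chain will evaluate about $\sqrt\kappa$ gates. We connect many chains in series and round their results between them. To make the objective behave like a feedforward computation, we give the successive stages geometrically decreasing weights. This is the weak-feedback device of Xie and Seung (2003).

### C.1 Cascades

A *cascade* splits the variables into blocks $x_1,\dots,x_J$. Some variables of each block are its *outputs*. Stage $j$ has a cost $\mathcal F_j$, which is a weighted regression objective in $x_j$ and the outputs of earlier blocks. Block $j$ is *$\xi$-optimal* if $\mathcal F_j$ is within $\xi$ of its infimum over $x_j$, with the earlier blocks held fixed.

**Lemma 8.** *Let $0<\xi\le1\le M$. Suppose that, for every $j\ge0$, we have $\sum_{i>j}\mathcal F_i\le M$ whenever blocks $1,\dots,j$ are $\xi$-optimal and the later blocks are zero. Let $0<\omega\le\xi/(3M)$. Then every block of every $(1+\omega^{J+1})$-approximation of $\mathcal L=\sum_j\omega^j\mathcal F_j$ is $\xi$-optimal.*

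*Proof of Lemma 8.* The case $j=0$ of the hypothesis gives $\mathrm{opt}\le M$. An approximation $x$ therefore satisfies $\mathcal L(x)\le\mathrm{opt}+\omega^{J+1}M$.

Suppose that its blocks before $j$ are $\xi$-optimal. Form $x'$ by keeping those blocks, choosing a $(\xi/3)$-optimal block $j$, and setting the later blocks to zero. In the inequality $\mathcal L(x)\le\mathcal L(x')+\omega^{J+1}M$, the stages before $j$ cancel. Drop the later stages on the left and divide by $\omega^j$. This gives

$$\mathcal F_j(x)\le\mathcal F_j(x')+2\omega M\le\mathcal F_j(x')+2\xi/3.$$

Hence block $j$ of $x$ is $\xi$-optimal, and the lemma follows by induction. ∎

A stage may contain several units with disjoint variables, whose costs are added. If the block is $\xi$-optimal, so is each unit.

### C.2 Rounding Units

Let $\mathrm{ramp}(a)=\min\{1,\max\{0,3a-1\}\}$. For $b\in\{0,1\}$, we have $\mathrm{ramp}(a)=b$ whenever $|a-b|\le1/3$. It follows that

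$$|\mathrm{ramp}(a)-b|\le9(a-b)^2\qquad\text{for all real }a.\tag{7}$$

A *rounding unit* takes as input an affine form $a$ in earlier outputs. Put $a'=12a-6$. The unit has an auxiliary variable $y$, an output $o$, a parameter $W>0$, and the cost

$$\varphi(y)+W^2\varphi\Big(\frac{y-a'}W\Big)+\varphi\big(o-\ell(y)\big),\qquad\text{where}\quad\ell(y)=\frac12+\frac{(\kappa+1)y-a'}{2(\kappa-1)}.$$

**Lemma 9.** *If $|a'|\le W$ and the unit is $\xi$-optimal, then $|o-\mathrm{ramp}(a)|\le3\sqrt\xi$.*

*Proof of Lemma 9.* Let $y_0$ minimize the $2$-strongly convex function $g(y)=\varphi(y)+(y-a')^2/2$. Solving $g'(y_0)=0$ gives

$$y_0=\frac{a'}2\quad\text{if }|a'|\le2,\qquad\qquad y_0=\frac{a'+(\kappa-1)\,\mathrm{sign}(a')}{\kappa+1}\quad\text{otherwise}.$$

In both cases $\ell(y_0)=\mathrm{ramp}(a)$, and $|y_0-a'|\le|a'|\le W$. The cost at $(y_0,\ell(y_0))$ therefore equals $g(y_0)$.

Since $\varphi(u)\ge u^2/2$, the cost at any $(y,o)$ is at least

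$$g(y_0)+(y-y_0)^2+\tfrac12(o-\ell(y))^2.$$

Thus $|y-y_0|\le\sqrt\xi$ and $|o-\ell(y)|\le\sqrt{2\xi}$. The slope of $\ell$ is at most $3/2$, and $3/2+\sqrt2<3$. ∎

If $b_1$ and $b_2$ are within $1/6$ of two bits, then $\mathrm{ramp}(2-b_1-b_2)$ is exactly the NAND of those bits. When $3\sqrt\xi\le1/6$, rounding units therefore simulate a Boolean circuit with one stage per level, and errors do not accumulate.

### C.3 Chain Units

Consider a circuit with at most $G'$ gates, and put $\nu=1/400$. Take its chain with $q=2$, where $B\ge2$ is the least integer such that $2^{B-1}\ge T/\nu$. Then $B=O(\log G')$ and $T=O(G'\log^2G')$. Put

$$\Lambda=\frac T\nu,\qquad\beta=\frac{4T\Lambda^2}\nu,\qquad\eta_0=\frac{2^{-2B^2}}{2\kappa\Lambda}.$$

In a *chain unit*, layer $0$ of the table consists of earlier outputs. All other entries are variables, and those of layer $T$ are the outputs. The cost is

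$$\mathcal F(z)=\mathcal L^+_\Lambda(z)+\beta\,\mathbb E_{u\in V_T}\sum_\sigma\varphi(z(u,\sigma)).$$

**Lemma 10.** *Suppose that $\kappa-1\ge8T^2/\nu^3$, and that layer $0$ is entrywise within $\eta_0$ of $z^*$. If the unit is $1$-optimal, then*

$$\mathbb E_{u\in V_T}\sum_\sigma\big(z(u,\sigma)-z^*(u,\sigma)\big)^2\le7\nu.$$

*Proof of Lemma 10.* In a step with collisions, $\Lambda/|S_t|\le1$, and $\varphi(u)=u^2/2$ on $[-1,1]$. By Lemma 6, such a step contributes at most $2^B\Lambda^2/(2|S_t|)\le\Lambda^2$ for the true table. Hence $\mathcal F(z^*)\le T\Lambda^2+\beta/2$.

Replacing layer $0$ of $z^*$ by the given entries affects only step $1$, and changes each residual by at most $\eta_0$. The arguments of $\varphi$ stay in $[-2,2]$, where $\varphi$ is $2\kappa$-Lipschitz. There are at most $2^{2B^2}$ labels, so the cost increases by at most $1$. A $1$-optimal table therefore satisfies

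$$\mathcal F(z)\le T\Lambda^2+\beta/2+2\le(1+\nu)\beta/2.$$

The second term of $\mathcal F$ now gives $\mathbb E_{u\in V_T}\sum_\sigma z(u,\sigma)^2\le1+\nu$. The first term and Lemma 6 give

$$\varphi\Big(\frac{|\mu_T-\mu_0|}\nu\Big)\le\frac\beta T=\frac{4T^2}{\nu^3}\le\frac{\kappa-1}2<\varphi(2).$$

Thus $|\mu_T-\mu_0|\le2\nu$. Since $\mu_0\ge1-\eta_0\ge1-\nu$, we obtain $\mu_T\ge1-3\nu$. The mean squared distance to $z^*$ on layer $T$ is therefore at most $(1+\nu)-2(1-3\nu)+1=7\nu$. ∎

### C.4 Assembly

*Proof of Theorem 3.* Put $g=\lfloor\sqrt\kappa/(C_1\log^2G)\rfloor$, for a large absolute constant $C_1$. If $g=0$, we simulate the circuit with one stage of rounding units per gate. The number of stages is then $G\le C_1(G/\sqrt\kappa)\log^2G$.

Otherwise, cut the list of gates into $\lceil G/g\rceil$ segments of at most $g$ gates. A segment reads at most $2g$ earlier gates. Treating these as constants gives a circuit with at most $G'=3g$ gates. If $C_1$ is large enough, its chains satisfy the condition on $\kappa$ in Lemma 10.

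For each segment, we append the following stages.

1. Compute layer $0$ of the true table from the values of the earlier gates. By property 5 and Borodin (1977), a uniform Boolean circuit of depth $\mathrm{polylog}\,G$ does this. We simulate it with rounding units.
2. Add one stage containing a chain unit for each gate of the segment, with that gate as output. By property 5, the coefficients of these units are known in advance.
3. Apply a rounding unit to every entry of layer $T$ of each chain, obtaining outputs $o(u,\sigma)$.
4. For each chain, apply a rounding unit to $\mathbb E_{u\in V_T}\sum_{\sigma\text{ accepting}}o(u,\sigma)$.

Choose $\xi=2^{-\mathrm{polylog}\,G}$ small enough that $\eta=3\sqrt\xi$ is at most $1/6$ and, when chains are used, at most $\eta_0$. We claim that, as long as the blocks are $\xi$-optimal, each computed bit is represented within $\eta$.

For the stages of item 1, this follows from Lemma 9. Lemma 10 then applies to item 2. By Eq. (7), Lemma 9 and property 3, the input of the unit in item 4 differs from the value of its gate by at most

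$$63\nu+2^{2B^2}\eta\le\tfrac16+\tfrac16.$$

Its output is therefore within $\eta$ of that value, which proves the claim by induction.

Along this induction, the outputs of rounding units have absolute value at most $2$. By Lemma 10, those of chain units have absolute value at most $1+\sqrt{|V_T|}$. These bounds do not depend on $W$, so one value $W=2^{\mathrm{polylog}\,G}$ meets the hypothesis of Lemma 9 for all units.

The number of terms, and all weights and coefficients in the stage costs, are at most $2^{\mathrm{polylog}\,G}$. Hence the hypothesis of Lemma 8 holds with $M=2^{\mathrm{polylog}\,G}$. Let $\omega$ be the largest power of two not exceeding $\xi/(3M)$, and set $\varepsilon=\omega^{J+1}$.

By Lemma 8, every $(1+\varepsilon)$-approximation of $\sum_j\omega^j\mathcal F_j$ represents the output gate within $\eta<1/3$. Since $\sqrt\kappa\le G$, the number of stages satisfies $J\le(G/\sqrt\kappa)\,\mathrm{polylog}\,G$. Therefore

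$$\sqrt\kappa\,\log(1/\varepsilon)=\sqrt\kappa\,(J+1)\log(1/\omega)\le G\cdot\mathrm{polylog}\,G.$$

The instance can be written down in space $\mathrm{polylog}\,G$, so $N\le2^{\mathrm{polylog}\,G}$. An algorithm with depth $(\sqrt\kappa\log(1/\varepsilon))^{1-\delta}\,\mathrm{polylog}\,N$ and quasi-polynomial work would thus evaluate circuits with depth $G^{1-\delta}\,\mathrm{polylog}\,G$ and quasi-polynomial work. This contradicts strong sequentiality. ∎
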